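\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Ot}{\tilde{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\gap}{\operatorname{GAP}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Random Cycles and Nonlinear Graph Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Friedman and Landsberg that their cycle update algorithm solves a nonlinear Laplacian system to expected accuracy $\epsilon$ in $\Ot(k^2mn\log(kn/\epsilon))$ time. Here the graph has $n$ nodes and $m$ edges, the edge functions have slopes between $1/k$ and $k$, and arithmetic operations and evaluations of the inverse edge functions take constant time. We keep their algorithm, their error norm and their exact number of iterations. The proof writes the error of the current flow as the mean of a random flow around a single cycle. One second moment computation then gives both the rate of convergence and the quality of the starting point, with no use of a duality gap or of results for linear systems. The only result we quote is the construction of the low stretch spanning tree that the algorithm calls.
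\end{abstract}

\section{Introduction}

Spanning trees have been central to fast Laplacian solvers since the work of Vaidya \cite{vaidya} and of Spielman and Teng \cite{st}. The solver of Kelner, Orecchia, Sidford and Zhu \cite{kosz} uses a single tree: it routes the demands on the tree and then repeatedly corrects the flow around a random tree cycle. Friedman and Landsberg \cite{fl} extended this method to networks in which the current on an edge is a nonlinear function of the voltage drop. When the slopes of these functions lie in $[1/k,k]$, their algorithm takes $\Ot(k^2m\log(kn/\epsilon))$ iterations and $\Ot(k^2mn\log(kn/\epsilon))$ time.

Their proof bounds the gain from an update from below, and a Lagrangian duality gap from above, both in terms of the voltage sums around cycles. It then linearizes the energy in order to import two lemmas of \cite{kosz}, one on the initial flow and one on the final potentials.

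We show that a more direct argument suffices. An update does nearly as well as any step along its cycle, including a step chosen with knowledge of the optimum. The algorithm's sampling probabilities provide such a step, whose mean points exactly at the optimum and whose second moment can be read off. Comparing with this step proves convergence in three lines, in place of both the gain estimate and the duality analysis. Jensen's inequality for the same step bounds the initial error, and Cauchy--Schwarz along tree paths bounds the error of the output.

\section{Related Work}

The algorithm and the theorem are due to Friedman and Landsberg \cite{fl}, and we know of no other published proof. The tree cycles and their probabilities come from Kelner et al.\ \cite{kosz}, whose Lemmas 6.1 and 6.2 are the linear counterparts of our estimates for the initial flow and the output. The description of a nonlinear network by a convex function of its flows is classical \cite{rock}; Livne \cite{livne} has recently used it in a solver whose running time is studied empirically.

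Lee and Sidford \cite{ls} cast the linear algorithm as randomized coordinate descent \cite{nesterov}. The usual analysis of that method again has two halves, which compare the gain and the gap with the size of the gradient, and it leaves the initial flow and the output to separate arguments. The alternative of comparing an update with a short step toward the minimizer is also a known idea. It is used for coordinate descent by Richt\'arik and Tak\'a\v{c} \cite{rt} and, closest to our use, for randomized subspace correction by Jiang, Park and Xu \cite[Lemma 3.3 and Theorem 3.12]{jpx}. In the language of that theory \cite{tx}, Lemma~\ref{lem:random} below is a stable decomposition. Our contribution is to observe that for tree cycles the comparison reduces to one identity, which also handles the initialization, and to obtain from it a complete elementary proof of the theorem of \cite{fl}.

\section{Model and Energy}

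Let $G=(V,E,w)$ be a connected simple graph with $n\geq 2$ nodes, $m$ edges and weights $w_e>0$. Orient the edges arbitrarily and let $(Bx)_e=x_i-x_j$ for $e=(i,j)$. Each edge has a function $h_e:\R\to\R$ such that, for a given $k\geq1$,
\begin{equation}\label{eq:slope}
h_e(0)=0,\qquad \frac1k\leq\frac{h_e(u)-h_e(v)}{u-v}\leq k\quad(u\neq v).
\end{equation}
The hypotheses of \cite{fl} imply \eqref{eq:slope}, and we need no others. Note that $h_e$ is a bijection and that $h_e^{-1}$ also satisfies \eqref{eq:slope}. As in \cite{fl}, arithmetic operations and evaluations of $h_e^{-1}$ take constant time. The notation $\Ot$ hides factors polylogarithmic in $n$ and $k$.

Given $b\in\R^V$ with $\sum_i b_i=0$, we wish to solve $Lx=b$, where
$$Lx=B^{\top}\big(w_eh_e((Bx)_e)\big)_{e\in E}.$$
Call a flow $f\in\R^E$ \emph{feasible} if $B^\top f=b$ and a \emph{circulation} if $B^\top f=0$. Its voltage drops are $g(f)_e=h_e^{-1}(f_e/w_e)$. Thus $Lx=b$ exactly when $Bx=g(f)$ for some feasible $f$. The variables in \cite{fl} are the drops; we use the flows, in which feasibility is a linear condition. Define
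$$\Phi(f)=\sum_{e\in E}\int_0^{f_e}h_e^{-1}(s/w_e)\,ds,\qquad \|f\|^2=\sum_{e\in E}\frac{f_e^2}{w_e}.$$
After the substitution $s=w_eh_e(v)$, $\Phi$ is the energy of \cite{fl}. Its gradient is $g(f)$, and for all $f,d\in\R^E$,
\begin{equation}\label{eq:taylor}
\frac1{2k}\|d\|^2\;\leq\;\Phi(f+d)-\Phi(f)-g(f)\cdot d\;\leq\;\frac k2\|d\|^2 .
\end{equation}
Indeed, edge $e$ contributes $\int_0^{d_e}[h_e^{-1}((f_e+s)/w_e)-h_e^{-1}(f_e/w_e)]\,ds$ to the middle term, and the integrand is $s/w_e$ times a number in $[1/k,k]$.

Since $\Phi(f)\geq\|f\|^2/(2k)$, the energy has a minimizer $f^*$ among the feasible flows. The gradient $g^*=g(f^*)$ is orthogonal to $\ker B^\top$, so $g^*=Bx^*$ for some $x^*$, and $Lx^*=b$. Put $\gap(f)=\Phi(f)-\Phi(f^*)$. For feasible $f$ we have $g^*\cdot(f-f^*)=0$, so \eqref{eq:taylor} gives
\begin{equation}\label{eq:gap}
\frac1{2k}\|f-f^*\|^2\;\leq\;\gap(f)\;\leq\;\frac k2\|f-f^*\|^2 .
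\end{equation}
The same reasoning shows that the flow of any solution is the strict minimizer, so $x^*$ is unique up to an additive constant.

\section{Cycle Updates}

Let $c$ be the unit flow around a cycle, and let $t^*$ minimize $\psi(s)=\Phi(f+sc)$. A \emph{cycle update} replaces $f$ by $f+tc$, where $t$ approximates $t^*$ to relative accuracy $1/(2k^2)$, that is, $|t-t^*|\leq|t^*|/(2k^2)$. This is the update of \cite{fl}, written in terms of flows. It preserves feasibility, and it gains at least half as much as any other step along the cycle.

\begin{lemma}\label{lem:update}
A cycle update can be computed by binary search in $O(n\log(2k))$ time, and for every $s\in\R$,
$$\Phi(f+tc)-\Phi(f)\leq\tfrac12\big(\Phi(f+sc)-\Phi(f)\big).$$
\end{lemma}

\begin{proof}
The derivative $\psi'(s)=g(f+sc)\cdot c$ can be evaluated in $O(n)$ time, and its difference quotients lie between $\|c\|^2/k$ and $k\|c\|^2$. Hence its zero $t^*$ lies between $t_0/k$ and $kt_0$, where $t_0=-\psi'(0)/\|c\|^2$. This interval has length at most $k^2|t^*|$, so $\lceil\log_2(2k^4)\rceil$ bisections suffice.

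As $\psi'(t^*)=0$, the two sides of \eqref{eq:taylor} at the point $f+t^*c$ give
$$\psi(t)-\psi(t^*)\leq\frac k2\cdot\frac{\|t^*c\|^2}{4k^4}\leq\frac12\cdot\frac{\|t^*c\|^2}{2k}\leq\frac12\big(\psi(0)-\psi(t^*)\big).$$
Therefore $\psi(t)-\psi(0)\leq\frac12(\psi(t^*)-\psi(0))\leq\frac12(\psi(s)-\psi(0))$.
\end{proof}

\section{Spanning Trees}

Fix a spanning tree $T\subseteq E$. We assume $T\neq E$, since otherwise $f^*$ is the only feasible flow and no iterations are needed. Let $P_e$ be the tree path between the ends of $e$. The stretches of $e$ and of $T$ are
$$\st(e)=w_e\sum_{a\in P_e}\frac1{w_a},\qquad \st(T)=\sum_{e\in E}\st(e).$$
For $e\notin T$, let $c_e$ be the unit flow around the cycle $P_e\cup\{e\}$ that has value $1$ on $e$. The tree condition number and the sampling probabilities are
$$\tau=\sum_{e\notin T}w_e\|c_e\|^2,\qquad p_e=\frac{w_e\|c_e\|^2}{\tau}.$$
Since $w_e\|c_e\|^2=1+\st(e)$, we have $1\leq\tau\leq m+\st(T)$. The algorithm obtains its tree from the following result, which we use only to bound the running time.

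\begin{theorem}[Abraham and Neiman \cite{an}]\label{thm:tree}
A spanning tree with $\st(T)=O(m\log n\log\log n)$ can be found in any connected weighted graph in $O(m\log n\log\log n)$ time.
\end{theorem}

\section{Random Cycles}

Our main tool expresses a circulation as the mean of a flow around one random tree cycle.

\begin{lemma}\label{lem:random}
Let $d$ be a circulation. Draw $e\notin T$ with probability $p_e$ and set $Z=(d_e/p_e)\,c_e$. Then
$$\Ex Z=d,\qquad \Ex\|Z\|^2=\tau\sum_{e\notin T}\frac{d_e^2}{w_e}\leq\tau\|d\|^2 .$$
\end{lemma}

\begin{proof}
The circulation $d-\Ex Z=d-\sum_{e\notin T}d_ec_e$ is supported on a tree, so it is zero. Also $\Ex\|Z\|^2=\sum_{e\notin T}d_e^2\|c_e\|^2/p_e$, and $\|c_e\|^2/p_e=\tau/w_e$.
\end{proof}

\section{Accuracy}

Following \cite{fl}, we measure errors in the norm of the Laplacian linearized at the solution:
$$\|y\|_*^2=\sum_{e\in E}\hat w_e(By)_e^2,\qquad \hat w_e=w_e\frac{h_e(g_e^*)}{g_e^*}\in[w_e/k,\,kw_e].$$
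If $g^*_e=0$, then $\hat w_e$ may be any number in this range. A random $x$ is an \emph{expected $\epsilon$-accurate solution} if $\Ex\|x-x^*\|_*\leq\epsilon\|x^*\|_*$.

The \emph{tree values} of a flow $f$ are the potentials $x$ with $(Bx)_a=g(f)_a$ for all $a\in T$. They are unique up to a constant and are found by one traversal of $T$.

\begin{lemma}\label{lem:accuracy}
The tree values $x$ of $f$ satisfy $\|x-x^*\|_*^2\leq k^3\st(T)\,\|f-f^*\|^2$.
\end{lemma}

\begin{proof}
For each edge $e$, summing along $P_e$ and using \eqref{eq:slope} and Cauchy--Schwarz gives
$$|(B(x-x^*))_e|\leq\sum_{a\in P_e}|g(f)_a-g^*_a|\leq k\sum_{a\in P_e}\frac{|f_a-f_a^*|}{w_a}\leq k\sqrt{\frac{\st(e)}{w_e}}\;\|f-f^*\|.$$
Square, multiply by $\hat w_e\leq kw_e$, and sum over $e$.
\end{proof}

\section{Initialization}

The algorithm starts from the feasible flow $f^0$ supported on $T$, which is found in $O(n)$ time by removing leaves one by one. The circulation $d=f^*-f^0$ agrees with $f^*$ off the tree, and $f^*_e=\hat w_e(Bx^*)_e$. Hence Lemma~\ref{lem:random}, Jensen's inequality and $\hat w_e\leq kw_e$ give
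\begin{equation}\label{eq:start}
\|f^*-f^0\|^2=\|\Ex Z\|^2\leq\Ex\|Z\|^2=\tau\sum_{e\notin T}\frac{(f_e^*)^2}{w_e}\leq k\tau\|x^*\|_*^2 .
\end{equation}

\section{Algorithm and Main Result}

Here is the algorithm of \cite{fl} in our notation. Its iterates there are the drops $g(f^\ell)$.

\medskip
\noindent\textbf{Algorithm: Simple Nonlinear Solver} (input $G$, $(h_e)$, $b$, $k$, $\epsilon$)
\begin{enumerate}
\item Find a spanning tree $T$ by Theorem~\ref{thm:tree}.
\item Compute $f^0$, the probabilities $p_e$, and $S=\lceil 2k^2\tau\ln(k^6\st(T)\,\tau/\epsilon^2)\rceil$.
\item For $\ell=1,\dots,S$, draw $e\notin T$ independently with probability $p_e$, and obtain $f^\ell$ from $f^{\ell-1}$ by a cycle update along $c_e$.
\item Output $g(f^S)$ and the tree values $x$ of $f^S$.
\end{enumerate}

We analyze an iteration by comparing it with a small multiple of the random cycle of Lemma~\ref{lem:random}.

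\begin{lemma}\label{lem:contract}
If one iteration takes the feasible flow $f$ to $f'$, then
$$\Ex\gap(f')\leq\Big(1-\frac1{2k^2\tau}\Big)\gap(f).$$
\end{lemma}

\begin{proof}
Let $d=f^*-f$ and $\lambda=1/(k^2\tau)$, and form $Z$ from $d$ and the edge $e$ that the algorithm draws. By the upper bound in \eqref{eq:taylor}, Lemma~\ref{lem:random}, and the lower bound in \eqref{eq:taylor}, in that order,
\begin{align*}
\Ex\Phi(f+\lambda Z)-\Phi(f)
&\leq\lambda\,g(f)\cdot\Ex Z+\frac{k\lambda^2}{2}\,\Ex\|Z\|^2\\
&\leq\lambda\Big(g(f)\cdot d+\frac1{2k}\|d\|^2\Big)\\
&\leq\lambda\big(\Phi(f^*)-\Phi(f)\big).
\end{align*}
Since $\lambda Z$ is a multiple of $c_e$, Lemma~\ref{lem:update} yields $\Ex\Phi(f')-\Phi(f)\leq-\frac\lambda2\gap(f)$.
\end{proof}

The main theorem now follows by multiplying our estimates together.

\begin{theorem}[Friedman and Landsberg \cite{fl}]\label{thm:main}
Let $L$ be a nonlinear Laplacian on a connected graph whose edge functions satisfy \eqref{eq:slope}, let $\sum_ib_i=0$, and let $0<\epsilon\leq1$. The Simple Nonlinear Solver returns $x$ with
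$$\Ex\|x-x^*\|_*^2\leq\epsilon^2\|x^*\|_*^2 .$$
In particular, $x$ is an expected $\epsilon$-accurate solution of $Lx=b$. The algorithm performs $\Ot(k^2m\log(kn/\epsilon))$ iterations and, with constant time arithmetic and oracles for $h_e^{-1}$, takes $\Ot(k^2mn\log(kn/\epsilon))$ time.
\end{theorem}

\begin{proof}
Let $\rho=\exp(-S/(2k^2\tau))$. Iterating Lemma~\ref{lem:contract} gives $\Ex\gap(f^S)\leq\rho\gap(f^0)$, so by \eqref{eq:gap},
$$\Ex\|f^S-f^*\|^2\leq k^2\rho\,\|f^0-f^*\|^2 .$$
Together with Lemma~\ref{lem:accuracy}, inequality \eqref{eq:start} and the choice of $S$, this gives
$$\Ex\|x-x^*\|_*^2\leq k^3\st(T)\cdot k^2\rho\cdot k\tau\,\|x^*\|_*^2\leq\epsilon^2\|x^*\|_*^2 .$$
Jensen's inequality then gives $\Ex\|x-x^*\|_*\leq\epsilon\|x^*\|_*$.

By Theorem~\ref{thm:tree}, the tree is found in $\Ot(m)$ time and both $\st(T)$ and $\tau$ are $\Ot(m)$. As $m\leq n^2$, we get $S=\Ot(k^2m\log(kn/\epsilon))$. Traversing each tree cycle once computes the probabilities and $S$ in $O(mn)$ time. An iteration takes $O(\log m)$ time to draw an edge from the cumulative probabilities, and $O(n\log(2k))$ time for the update by Lemma~\ref{lem:update}. The output takes $O(m)$ time.
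\end{proof}

\section{Concluding Remarks}

The accuracy guarantee holds for every spanning tree, since low stretch enters only in the size of $S$. It also holds for any rule of choosing the step that satisfies the inequality of Lemma~\ref{lem:update}, such as exact minimization, or a search whose relative accuracy $1/(2k^2)$ is measured in the energy gained. We did not use the assumptions of \cite{fl} that $h_e$ is odd, that $h_e'$ is left-continuous, or that $vh_e'(v)$ is increasing.

Our aim has been to simplify the analysis of this particular algorithm, and we do not claim that it is the fastest for the problem. For example, Zarantonello's classical iteration \cite{zar} reduces such a system to a sequence of linear Laplacian systems, although its analysis says nothing about cycle updates.

\end{document}
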